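# OUTLIER REJECTION BY *S*-ESTIMATORS IN HIGH DIMENSION WITHOUT ELLIPTICAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

Rocke (1996) argued that an $S$-estimator with a fixed $\rho$ function rejects a vanishing fraction of an elliptical population as the dimension $p$ grows. We determine the limiting rejection probability without assuming symmetry or moments, and we let $\rho$ depend on $p$. The main assumptions are that quadratic forms in the direction of an observation concentrate, that projections are tight and asymptotically free of atoms, and that the log radius and $\rho$ have regular limits on a common scale $\sigma_p$. The same limit holds for estimates from $n\gg p/\sigma_p$ observations. For normal data and $\sigma_p=p^{-1/2}$, this sample size is also necessary. The formula shows that Rocke's conclusion fails at every multivariate $t$ distribution. For a fixed regular $\rho$, it holds for independent copies of any continuous variable with finite variance and for all log-concave densities. For these two classes we also obtain rates of decay.

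**1. Introduction.** Davies (1987) and Lopuhaä (1989) developed the fixed-dimension theory of multivariate $S$-estimators, which originate in the regression estimators of Rousseeuw and Yohai (1984). Rocke (1996) drew attention to their behavior in high dimension. His Theorem 1 states that, for a fixed $\rho$ and an elliptical distribution with finite fourth moments, the asymptotic rejection probability (ARP) tends to zero with $p$. It also gives the exponential rate at the normal distribution. As a remedy he proposed functions, such as the biflat, that become steeper as $p$ increases.

Kent and Tyler (1996) found a related effect on the efficiency of constrained $M$-estimators. Maronna and Yohai (2017) studied a version of the remedy by simulation, and Hardin and Rocke (2005) documented how poorly the $\chi^2$ law can approximate robust distances in finite samples. Limit theory in growing dimension is available for Tyler's and Maronna's $M$-estimators [Dümbgen (1998); Couillet, Pascal and Silverstein (2014); Romanov, Kur and Nadler (2023)]. The last of these papers allows log-concave data and is the closest to our setting. Those estimators solve equations with an essentially unique root, however, and they reject no points.

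Rocke's calculation lets $n\to\infty$ first, and uses symmetry to identify the location and shape. Without symmetry, or when $n$ and $p$ grow together, one must locate the global minimum of a nonconvex problem with about $p^2/2$ parameters. We do this through an inequality that compares an arbitrary ellipsoid with the ball of the same volume.

Theorem 1 gives the limit of the rejection probability. It extends Rocke's theorem to nonelliptical laws, to laws without moments, to varying $\rho$ and to joint limits in $n$ and $p$. It also corrects that theorem, which needs the radius to concentrate. Theorem 2 shows, under further conditions, that the rejection region for fixed $\rho$ is asymptotically that of the classical Mahalanobis distance. Rates follow, with Rocke's normal exponent as one case. Theorem 3 shows that the biflat attains its nominal ARP on new normal observations only if $n\gg p^{3/2}$.

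**2. The limiting rejection probability.** Fix a breakdown point $r\in(0,1/2]$. Every $\rho:[0,\infty)\to[0,1]$ below is continuous and nondecreasing, with $\rho(0)=0$ and with $\rho(d)=1$ exactly when $d\ge1$. Placing the rejection point at 1 loses nothing, since rescaling the argument of $\rho$ does not change the rejected set. Write
$$d(x)=\{(x-t)^\top C^{-1}(x-t)\}^{1/2}.$$
An $S$-estimate at a distribution $F$ is a pair $(t,C)$, with $C$ positive definite, that globally minimizes $\det C$ subject to
$$\int\rho(d(x))\,dF(x)\le r. \tag{2.1}$$
By continuity, equality holds at a minimum. Uniqueness is not assumed, and our results apply to any measurable choice of minimizer.

DEFINITION 1. Let $X$ have the reference distribution $P_p$ on $\mathbb R^p$. In the *population case* $F=P_p$. In the *sample case* $F$ is the empirical distribution of $n=n_p$ independent observations from $P_p$, which are independent of $X$. In both cases the rejection probability is $\alpha_p=P_p\{x:d(x)>1\}$.

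In the population case $\alpha_p$ is Rocke's ARP. In the sample case it is the conditional probability of rejecting a new observation, and limits are in probability.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Put $Z=\sqrt p\,X/|X|$, with any fixed value of length $\sqrt p$ when $X=0$. For numbers $\kappa_p\ge1$ and symmetric matrices $H$, consider the conditions
$$\lim_{L\to\infty}\limsup_{p\to\infty}\ \sup_{\|H\|\le1}\Pr\big(|Z^\top HZ-\operatorname{tr}H|>L\kappa_p\big)=0, \tag{C1}$$
$$\lim_{L\to\infty}\limsup_{p\to\infty}\ \sup_{|u|=1,\ b\in\mathbb R}\big\{\Pr(|u^\top X|>L)+\Pr(|u^\top X-b|\le1/L)\big\}=0. \tag{C2}$$
By equivariance, they need only hold after an affine transformation of each $P_p$. Condition (C1) is a moment-free relative of conditions used by Yaskov (2016) and by Bobkov, Chistyakov and Götze (2020). The radius and direction of $X$ may be dependent.

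THEOREM 1. *Assume* (C1) *and* (C2), *and use the function $\rho_p$ in dimension $p$. Suppose that there are $a_p\in\mathbb R$ and $\sigma_p\in(0,1]$, with $\kappa_p^2=o(p\sigma_p)$, such that*
$$\frac{\log|X|-a_p}{\sigma_p}\Rightarrow W,\qquad \rho_p(e^{\sigma_py})\to\varphi(y)\quad(y\in\mathbb R), \tag{2.2}$$
*where $W$ is a real random variable and $\varphi$ is a continuous distribution function. Let $w$ satisfy*
$$\mathrm E\,\varphi(W-w)=r. \tag{2.3}$$
*Suppose that $\Pr(W=w)=0$, and that $\varphi$ is strictly increasing on an open interval $J$ with $\Pr(W-w\in J)>0$. In the sample case assume also that $n\sigma_p/p\to\infty$.*

*Then an $S$-estimate exists with probability tending to one, and*
$$\alpha_p\to\Pr(W>w). \tag{2.4}$$
*In the sample case the fraction of sample points rejected has the same limit.*

The proof rests on the following comparison, which is established in the Appendix. Let $X^*$ be drawn from $F$ given the sample, so that its unconditional law is $P_p$. Set $\tilde\kappa_p=\kappa_p+p/\sqrt n$ in the sample case and $\tilde\kappa_p=\kappa_p$ in the population case. Probabilities refer jointly to the sample and the draw.

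LEMMA 1. *Assume* (C1) *and* (C2), *and in the sample case $n/p\to\infty$. Let $Y$ be $X$ or $X^*$. For each $\eta>0$ there is a $K$ with the following property for all large $p$. Let $t$ be a vector and $A$ a positive definite matrix with $\det A=1$, both possibly depending on the sample, and put*
$$\Delta=\operatorname{tr}A-p+t^\top At\ge0.$$
*Then, with probability at least $1-\eta$, we have $1/K\le|Y|^2/p\le K$ and*
$$\Delta/K-K\tilde\kappa_p^2\le(Y-t)^\top A(Y-t)-|Y|^2\le K(\Delta+\tilde\kappa_p^2). \tag{2.5}$$
*For $Y=X$ one may replace $\tilde\kappa_p$ by $\kappa_p$.*

PROOF OF THEOREM 1. We begin with existence. Slabs $\{x:|u^\top x-b|\le\delta\}$ form a Vapnik–Chervonenkis class of dimension $O(p)$, so in the sample case
$$\mathrm E\sup_{\text{slabs }S}|F(S)-P_p(S)|=O(\sqrt{p/n}). \tag{2.6}$$
By (C2) there is therefore a $\delta>0$ such that, with probability tending to one, every slab of half-width $\delta$ has $F$-mass less than $1-r$. Under (2.1) the ellipsoid $\{d<1\}$ has mass at least $1-r$, so all its semiaxes exceed $\delta$. An upper bound on $\det C$ then bounds the semiaxes from above, and hence bounds $t$. The constraint set is closed and contains large balls, so the minimum is attained.

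Write $C=c^2A$ with $\det A=1$, and define
$$W_p(x)=\frac{\log|x|-a_p}{\sigma_p},\qquad T=\frac{\log c-a_p}{\sigma_p},\qquad R(x)=\frac1{2\sigma_p}\log\frac{(x-t)^\top A(x-t)}{|x|^2}.$$
Then
$$\sigma_p^{-1}\log d(x)=W_p(x)-T+R(x). \tag{2.7}$$
The convergence to $\varphi$ in (2.2) is uniform, by Pólya's theorem. For $\varepsilon>0$, take the ball with center 0 and log radius $a_p+\sigma_p(w+\varepsilon)$. For this ball the left side of (2.1) tends to $\mathrm E\varphi(W-w-\varepsilon)$, which is less than $r$ by the assumption on $J$. The ball is thus feasible with probability tending to one. This gives the first of the inequalities
$$w-T\ge-o_P(1),\qquad R(X^*)\ge-o_P(1). \tag{2.8}$$
The second follows from Lemma 1, because $\tilde\kappa_p^2=o(p\sigma_p)$.

Let $y_p=W_p(X^*)-w$ and $U=w-T+R(X^*)$. By (2.1) and (2.7),
$$\mathrm E\varphi(y_p+U)\le r+o(1),$$
whereas $\mathrm E\varphi(y_p)\to r$. The negative part of $\varphi(y_p+U)-\varphi(y_p)$ tends to zero in $L^1$, by (2.8) and uniform continuity. Hence the whole difference does.

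Choose a compact interval $J_0\subset J$ whose interior contains $W-w$ with probability $2\beta>0$, and let $\mathcal E=\{y_p\in J_0\}$. For every $\varepsilon>0$,
$$\min_{y\in J_0}\{\varphi(y+\varepsilon)-\varphi(y)\}>0.$$
It follows that $U1_{\mathcal E}\to0$ in probability. By (2.8), both $(w-T)1_{\mathcal E}$ and $R(X^*)1_{\mathcal E}$ tend to zero. Since $\sigma_p\le1$, the lower bound in (2.5) then gives $\Delta1_{\mathcal E}=o_P(p\sigma_p)$.

The quantity $N=|T-w|+\Delta/(p\sigma_p)$ depends only on the sample. By the law of large numbers, $\Pr(\mathcal E\mid\text{sample})\ge\beta$ with probability tending to one. Therefore
$$\beta\Pr(N>\varepsilon)\le\Pr(N>\varepsilon,\ \mathcal E)+o(1)\to0.$$
Thus $T\to w$ and $\Delta=o_P(p\sigma_p)$. Both bounds in (2.5) now show that $R(Y)\to0$ for $Y=X$ and for $Y=X^*$, so that
$$\sigma_p^{-1}\log d(Y)=W_p(Y)-w+o_P(1). \tag{2.9}$$
As $W$ has no atom at $w$, the events $\{d(Y)>1\}$ and $\{W_p(Y)>w\}$ differ by an event of probability $o(1)$. By Markov's inequality their conditional probabilities given the sample differ by $o_P(1)$. The conditional probability of the second event tends to $\Pr(W>w)$. Taking $Y=X$ proves (2.4), and taking $Y=X^*$ proves the last assertion. □

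REMARK 1. Concentration of $|X|$, which drives the elliptical calculation, cannot replace (C1). Fix $\rho$, $\beta\in(0,r)$ and $\varepsilon\in(0,1)$. Let $\Sigma_1$ be diagonal with trace $p$, with $\lfloor\beta p/2\rfloor$ entries equal to $\varepsilon$ and the remaining entries equal to each other. Then $\Sigma_1\preceq2I$, and $\Sigma_2=\{I-(1-\beta)\Sigma_1\}/\beta$ has trace $p$ and eigenvalues in $[1/2,1/\beta]$. The mixture
$$(1-\beta)N(0,\Sigma_1)+\beta N(0,\Sigma_2)$$
has covariance $I$, satisfies (C2) and has $|X|^2/p\to1$.

If $\beta+\rho(L^{-1/2})<r$, then $(0,Lp\Sigma_1)$ is eventually feasible, so the population estimate has $(\det C)^{1/p}\le2Lp\,\varepsilon^{\beta/3}$. If $\alpha_p<\beta/2$, the ellipsoid $\{d\le1\}$ carries at least half of $N(0,\Sigma_2)$, whose density is at most $\pi^{-p/2}$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so this forces $(\det C)^{1/p}\ge p/(4e)$. For small $\varepsilon$ the two bounds conflict, and hence $\liminf\alpha_p\ge\beta/2$.

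2.1. *Distributions that satisfy the conditions.* The next lemma is also proved in the Appendix.

LEMMA 2. *Let $\xi\in\mathbb R^p$ have mean $0$ and covariance $I$, and be of one of the following types:*

(a) *uniform on the sphere of radius $\sqrt p$;*

(b) *composed of independent copies of a fixed variable $\xi_1$ with a continuous distribution function;*

(c) *distributed with a log-concave density.*

*Let $X=V_p\xi$, where $V_p>0$ is independent of $\xi$ and $\log V_p$ is tight. Then* (C1) *and* (C2) *hold with $\kappa_p^2=o(p)$. One may take $\kappa_p=1$, except in case* (b) *with $\mathrm E\xi_1^4=\infty$. Moreover, $|\xi|^2/p=1+O_P(\kappa_p/\sqrt p)$, and the variables $(u^\top\xi)^2$, over all $p$ and $|u|=1$, are uniformly integrable.*

Up to affine transformations, type (a) gives every sequence of nondegenerate elliptical distributions whose log Mahalanobis radius is tight after centering.

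2.2. *Example: a fixed $\rho$ function.* In Theorem 1 take $\sigma_p=1$, $a_p=\log\sqrt p$, $\varphi(y)=\rho(e^y)$ and $J=(-\infty,0)$. This gives the following result.

COROLLARY 1. *Let $\rho$ be fixed and strictly increasing on $[0,1]$. Let $X=V_p\xi$ be as in Lemma 2, with $V_p\Rightarrow V$. Let $s$ solve $\mathrm E\rho(V/s)=r$, and suppose that $\Pr(V=s)=0$. Then*
$$\alpha_p\to\Pr(V>s)$$
*in the population case, and in the sample case whenever $n/p\to\infty$.*

If $V=1$ and $\rho(M)=r$, then $s=1/M>1$ and $\alpha_p\to0$. This is Rocke's conclusion, without symmetry, fourth moments or differentiability.

REMARK 2. The multivariate $t_\nu$ distribution has normal $\xi$ and $V=(\nu/\chi^2_\nu)^{1/2}$. Its ARP therefore tends to $\Pr(\chi^2_\nu<\nu/s^2)>0$. For $\nu>4$ this contradicts Theorem 1 of Rocke (1996) as printed. The proof there adds the variances of the squared coordinates, which are correlated when $V$ is random. The normal case is not affected.

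**3. Rates of decay.** When the limit is zero, (2.9) says nothing about the rate, since it ignores events of small probability. For rates we need to control every axis of the ellipsoid. In this section $\rho$ is fixed, $\rho(M)=r$ and $k=1/M^2$. We call $\rho$ *regular* if $g(q)=\rho(\sqrt q)$ is Lipschitz and is continuously differentiable near $M^2$, with $g'(M^2)>0$. The biweight and least Winsorized squares functions are regular.

THEOREM 2. *Let $\rho$ be regular. Let $X$ have mean $0$ and covariance $I$, and satisfy* (C1) *and* (C2) *with $\kappa_p^2=o(p)$. Suppose that $|X|^2/p\to1$ in probability and that the variables $(u^\top X)^2$, over all $p$ and $|u|=1$, are uniformly integrable. In the sample case assume also that $n/p\to\infty$ and $\|\int xx^\top dF-I\|_{\rm op}\to0$. Then*
$$|t|\to0,\qquad\|C/(kp)-I\|_{\rm op}\to0. \tag{3.1}$$
*Consequently, for every $\varepsilon>0$,*
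$$\Pr\{|X|^2\ge(k+\varepsilon)p\}\le\alpha_p\le\Pr\{|X|^2\ge(k-\varepsilon)p\} \tag{3.2}$$
*for all large $p$ in the population case, and with probability tending to one in the sample case.*

PROOF. Write $\mathrm E_F$ for integration with respect to $F$, and put $q(x)=d(x)^2$. Theorem 1 applies with $\sigma_p=1$, $W=0$ and $w=-\log M$. By (2.9), $q(X^*)\to1/k$ in probability.

By (2.6), $\mathrm E_F\min\{(u^\top x)^2,L\}$ is close to its population value, uniformly in unit vectors $u$. So is $\mathrm E_F(u^\top x)^2$, by assumption. Hence
$$\sup_u\mathrm E_F\{(u^\top x)^2-L\}_+\le\sup_u\mathrm E\{(u^\top X)^2-L\}_++o_P(1).$$
Uniform integrability now shows that, for uniformly bounded functions $f_p$ that may depend on the sample,
$$\mathrm E_F|f_p|\to0\quad\text{implies}\quad\sup_u\mathrm E_F\big[|f_p|\{1+(u^\top x)^2\}\big]\to0. \tag{3.3}$$
Also $|\mathrm E_Fx|\to0$, since its mean square is $p/n$ in the sample case.

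Take a smooth curve $(t_\theta,C_\theta)$ through $(t,C)$ with constant determinant, and let $q_\theta$ be its squared distance function. Since $F$ has second moments, $q_\theta=q+\theta\dot q+o(\theta)$ in $L^1(F)$. We have
$$\mathrm E_Fg(q_\theta)\ge r\ge\mathrm E_Fg(q),$$
because otherwise $C_\theta$ could be shrunk without violating (2.1).

Let $\ell$ be the Lipschitz constant of $g$. Put $\omega(q)=|g'(q)-g'(1/k)|$ on a small open interval around $1/k$, and $\omega(q)=2\ell$ elsewhere. Let $D=\dot q\,1\{q\le1\}$, and extend $g$ by zero to negative arguments. The quotient $\{g(q+\theta\dot q)-g(q)\}/\theta$ is dominated by $\ell|\dot q|$. Its upper limit as $\theta\downarrow0$ is at most $g'(1/k)D+\omega(q)|D|$. Fatou's lemma, applied to the curve and to its reversal, gives
$$g'(1/k)\,|\mathrm E_FD|\le\mathrm E_F\{\omega(q)|D|\}. \tag{3.4}$$
Since $\mathrm E_F\,\omega(q)\to0$, it follows from (3.3) that $\mathrm E_FD\to0$ whenever $|D|$ is at most a constant multiple of $1+(u^\top x)^2$ for some unit vector $u$.

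For the location, suppose $t\ne0$ and let $u=t/|t|$. Keep $C$ fixed and take $t_\theta=t-\theta Cu/(2+2|t|)$. Then
$$\dot q=\frac{u^\top x-|t|}{1+|t|}.$$
By (3.3) with $f_p=1\{q>1\}$, we have $\mathrm E_FD=-|t|/(1+|t|)+o_P(1)$. Hence $|t|\to0$.

For the shape, let $u$ be a unit eigenvector of $kpC^{-1}$ with eigenvalue $\lambda$. Keep $t$ fixed and take
$$C_\theta^{-1}=C^{-1}\exp\Big\{\frac{\theta kp}{1+\lambda}\Big(uu^\top-\frac Ip\Big)\Big\},\qquad\text{so that}\qquad\dot q=\frac{\lambda\{u^\top(x-t)\}^2-kq}{1+\lambda}.$$
The determinant is constant, and $D$ has the required bound once $|t|\le1$. By (3.3),
$$\mathrm E_FD=\frac{\lambda-1}{\lambda+1}+o_P(1),$$
so $\lambda\to1$. Applying this to the largest and smallest eigenvalues proves (3.1). The ellipsoid $\{d\le1\}$ then lies between two centered balls whose squared radii are $\{k+o_P(1)\}p$, which gives (3.2). □

COROLLARY 2. *Let $\rho$ be regular, and consider the population case.*

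(i) *Let $X=\xi$ be of type* (b), *with $\Pr(\xi_1^2>k)>0$. Then*
$$p^{-1}\log\alpha_p\to-\sup_{\lambda\ge0}\{\lambda k-\log\mathrm Ee^{\lambda\xi_1^2}\}. \tag{3.5}$$
*If instead $\operatorname{ess\,sup}\xi_1^2<k$, then $\alpha_p=0$ for all large $p$.*

(ii) *Let $X=\xi$ be of type* (b), *with $\Pr(\xi_1^2>x)$ regularly varying of index $-\beta<-1$. Then*
$$\alpha_p\sim p\Pr\{\xi_1^2>(k-1)p\}.$$

(iii) *There are $c_1,c_2>0$, depending only on $k$, such that for large $p$ the supremum of $\alpha_p$ over all log-concave densities on $\mathbb R^p$ lies between $e^{-c_1\sqrt p}$ and $e^{-c_2\sqrt p}$.*

PROOF. Lemma 2 verifies the hypotheses of Theorem 2.

For $y>1$, Cramér's theorem [Dembo and Zeitouni (1998), Section 2.2] says that $p^{-1}\log\Pr(|\xi|^2\ge yp)$ tends to the right side of (3.5) with $y$ in place of $k$. If $\Pr(\xi_1^2>k)>0$, this concave function of $y$ is finite, and hence continuous, near $k$. Thus (3.5) follows from (3.2). The bounded case is immediate from (3.2).

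In (ii), for fixed $y>1$ one has $\Pr(|\xi|^2\ge yp)\sim p\Pr\{\xi_1^2>(y-1)p\}$ [see Denisov, Dieker and Shneer (2008)]. Use regular variation and let $\varepsilon\downarrow0$ in (3.2).

In (iii) we may standardize $X$. Since (3.2) holds along every sequence of standardized log-concave laws, it holds uniformly over them. The upper bound follows from the inequality of Guédon and Milman (2011),
$$\Pr\big(\big||X|-\sqrt p\big|\ge y\sqrt p\big)\le K\exp\{-c\sqrt p\,\min(y,y^3)\},\qquad y\ge0,$$
in which $c$ and $K$ are universal. For the lower bound take independent centered exponential coordinates. Then $\alpha_p\ge\Pr\{\xi_1\ge\sqrt{(k+1)p}\}=\exp\{-1-\sqrt{(k+1)p}\}$. □

REMARK 3. At the normal distribution the limit in (3.5) is $(\log k-k+1)/2$, which is Rocke's exponent. For standardized log-concave laws, the sample second moment matrix is consistent in operator norm whenever $n/p\to\infty$ [Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010)]. By Theorem 2, for regular $\rho$ the normal exponent is therefore valid for the sample estimate as soon as $n/p\to\infty$.

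**4. An example: the biflat.** Let $\Psi$ be the distribution function with density $\frac{15}{16}(1-y^2)^2$ on $[-1,1]$. In our normalization, Rocke's biflat is
$$\rho_p(d)=\Psi\{1+(d-1)/\gamma_p\},\qquad0<\gamma_p\le1/2.$$
Take $r=1/2$ and $X=\xi$ as in Lemma 2, with $\kappa_p=1$. If $\gamma_p\to0$ but $\gamma_p\sqrt p\to\infty$, then Theorem 1 applies with $\sigma_p=\gamma_p$, $W=0$ and $w=1$. The ARP still tends to zero.

Now let $\gamma_p\sqrt p\to\gamma\in(0,\infty)$, and let $\xi$ be of type (b) with $m_4=\mathrm E\xi_1^4<\infty$. With $\sigma_p=p^{-1/2}$ and $a_p=\log\sqrt p$, we have $\varphi(y)=\Psi(1+y/\gamma)$. The central limit theorem gives $W\sim N(0,(m_4-1)/4)$, and symmetry gives $w=\gamma$. A limiting ARP of $1-\Phi(z)$ at the normal distribution thus requires $\gamma=z/\sqrt2$, in agreement with Rocke's constants. With this tuning,
$$\alpha_p\to1-\Phi\Big(z\sqrt{2/(m_4-1)}\Big) \tag{4.1}$$
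in the population case, and in the sample case when $n/p^{3/2}\to\infty$. Table 1 gives some values.

TABLE 1. *Limiting ARP of the biflat tuned to 0.01 at the normal distribution*

| Coordinates | Uniform | Normal | Logistic | Laplace | Exponential |
|---|---|---|---|---|---|
| $m_4$ | 1.8 | 3 | 4.2 | 6 | 9 |
| Limit | 0.0001 | 0.010 | 0.033 | 0.071 | 0.122 |

The sample size condition cannot be weakened here.

THEOREM 3. *Let $P_p=N(0,I)$, $a_p=\log\sqrt p$ and $\sigma_p=p^{-1/2}$, so that $W\sim N(0,1/2)$. Let $\rho_p$, $\varphi$ and $w$ satisfy the assumptions of Theorem 1. In the sample case, if $n/p\to\infty$ and $p^{3/2}/n\to\tau\in(0,\infty]$, then*
$$\alpha_p\ge\Pr(W>w-\tau/4)-o_P(1).$$
*In particular* (2.4) *fails, and $\alpha_p\to1$ if $\tau=\infty$.*

PROOF. Existence follows as in Theorem 1. Let $S=n^{-1}\sum X_iX_i^\top$. By a standard property of the Wishart distribution,
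$$X_1^\top\Big(\sum_{i\ge2}X_iX_i^\top\Big)^{-1}X_1=|X_1|^2/G,$$
where $G\sim\chi^2_{n-p}$ is independent of $X_1$. The Sherman–Morrison formula gives
$$X_1^\top S^{-1}X_1=\frac{n|X_1|^2}{|X_1|^2+G}=|X_1|^2\{1+O_P(n^{-1/2})\},$$
since the denominator is $\chi^2_n$. Now $n^{-1/2}=o(\sigma_p)$, and the observations are exchangeable. Hence, for $\log c_1=a_p+\sigma_p(w+\varepsilon)$, the left side of (2.1) at $(0,c_1^2S)$ tends to $\mathrm E\varphi(W-w-\varepsilon)<r$. This pair is therefore feasible with probability tending to one.

Furthermore,
$$\mathrm E\det S=\prod_{j=0}^{p-1}(1-j/n)\le\exp\{-p(p-1)/(2n)\}.$$
In the notation of (2.7), minimality and Markov's inequality give
$$T\le w+\frac{\log\det S}{2p\sigma_p}+o_P(1)\le w-\frac{(p-1)\sqrt p}{4n}+o_P(1).$$
For a new observation Lemma 1 applies with $\kappa_p=1$, so $R(X)\ge-o_P(1)$. By (2.7), for any real $w'>w-\tau/4$ the event $\{W_p(X)>w',\ d(X)\le1\}$ has probability $o(1)$. Thus $\alpha_p\ge\Pr(W>w')-o_P(1)$, and we let $w'\downarrow w-\tau/4$. □

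A biflat estimator tuned to reject 1% of normal data therefore rejects almost all new normal observations when $p\ll n\ll p^{3/2}$.

**5. Conclusion.** Under the conditions of Theorem 1, the limiting rejection probability of an $S$-estimator is determined by the one-dimensional equation (2.3), whether or not the data are elliptical. A fixed $\rho$ rejects almost nothing when the radius concentrates, and the rate can be exponential, stretched exponential or polynomial. The biflat restores a positive rejection probability, but its value depends on the kurtosis, and for normal data the nominal value requires $n\gg p^{3/2}$. These results concern global minimizers. They do not describe the local solutions that an iterative algorithm may reach.

## APPENDIX

PROOF OF LEMMA 1. *Step 1: the empirical distribution.* We show that (C1) and (C2) hold with $\sup\Pr(\cdot)$ replaced by $\mathrm E\sup F(\cdot)$ and $\kappa_p$ replaced by $\tilde\kappa_p$. For (C2) this follows from (2.6).

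For (C1), let
$$f_H(z)=\min\{1,\ |z^\top Hz-\operatorname{tr}H|/(L\tilde\kappa_p)\},$$
and let $\epsilon_i$ be independent random signs. Symmetrization and contraction [Ledoux and Talagrand (1991), Chapters 4 and 6] give
$$\mathrm E\sup_{\|H\|\le1}\Big\{\frac1n\sum_if_H(Z_i)-\mathrm Ef_H(Z)\Big\}\le\frac2{L\tilde\kappa_p}\,\mathrm E\Big\|\frac1n\sum_i\epsilon_i(Z_iZ_i^\top-I)\Big\|\le\frac2L,$$
because $\|Z_iZ_i^\top-I\|\le p$ and $\tilde\kappa_p\ge p/\sqrt n$. Also
$$\mathrm Ef_H(Z)\le L^{-1/2}+\Pr\big(|Z^\top HZ-\operatorname{tr}H|>L^{1/2}\kappa_p\big).$$
Since $f_H$ dominates the relevant indicator, the claim follows.

Consequently (C1) and (C2) may be applied to $Y$ with any $H$, $u$ and $b$ that depend on the sample and on independent auxiliary variables. The bounds are uniform over such choices. For $Y=X$ this follows by conditioning, with $\kappa_p$ unchanged.

*Step 2: nonnegative quadratic forms.* There is a $\delta\in(0,1)$ such that, for large $p$ and every sample-dependent $t$ and $D\succeq0$,
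$$\delta m\le(Y-t)^\top D(Y-t)\le m/\delta,\qquad m=\operatorname{tr}D+t^\top Dt, \tag{A.1}$$
with probability at least $1-\eta/4$.

This is trivial if $D=0$. Otherwise we use the standard device of Gaussian linearization. Let $G=D^{1/2}\Gamma$, where $\Gamma$ is an independent standard normal vector, and put $u=G/|G|$ and $b=u^\top t$. Consider the three ratios
$$\frac{|G|^2+(G^\top t)^2}{m},\qquad\frac{\{G^\top(Y-t)\}^2}{|G|^2+(G^\top t)^2}=\frac{(u^\top Y-b)^2}{1+b^2},\qquad\frac{\{G^\top(Y-t)\}^2}{(Y-t)^\top D(Y-t)}.$$
Given the sample, the first is a convex combination of independent $\chi_1^2$ variables. It has mean 1, and its Laplace transform at $s>0$ is at most $(1+2s)^{-1/2}$.

If $L\ge1$, $|u^\top Y|\le L$ and $|u^\top Y-b|>1/L$, the second ratio lies between $\{L^2(1+4L^2)\}^{-1}$ and $1+L^2$. To see the lower bound, separate the cases $|b|\le2L$ and $|b|>2L$. On this event the denominator of the third ratio is positive. Whenever that denominator is positive, the third ratio is $\chi^2_1$ given $Y$ and the sample.

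Each ratio is thus bounded away from zero and infinity in probability, uniformly in $t$ and $D$. This proves (A.1). Taking $D=I$ and $t=0$ shows that $v=|Y|^2/p$ lies in $[\delta,1/\delta]$ with probability at least $1-\eta/4$.

*Step 3: truncation of the eigenvalues.* Put $L=2/\delta^2$. Obtain $B$ from $A$ by replacing each eigenvalue $\lambda_j$ by $b_j=\min(\lambda_j,L)$. Let
$$D=A-B,\qquad H=B-I,\qquad h=\sum_j(b_j-1-\log b_j).$$
Taylor's theorem gives $h\ge\|H\|^2/(2L^2)$. Since $\det A=1$,
$$0\le h-\operatorname{tr}H=\sum_j\log(\lambda_j/b_j)\le\operatorname{tr}D/L. \tag{A.2}$$
As $\Delta=\operatorname{tr}H+\operatorname{tr}D+t^\top At$ and $L\ge2$, it follows that
$$\Delta\le h+\operatorname{tr}D+t^\top At\le2\Delta. \tag{A.3}$$

With $Z=\sqrt p\,Y/|Y|$, the middle member of (2.5) equals $S_1+S_2$, where
$$S_1=v\operatorname{tr}H+t^\top Bt+(Y-t)^\top D(Y-t),\qquad S_2=v(Z^\top HZ-\operatorname{tr}H)-2t^\top BY.$$
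On the two events of Step 2, (A.1)–(A.3) give $S_1\le2\Delta/\delta$ and
$$S_1\ge\delta h-\tfrac12\delta\operatorname{tr}D+t^\top Bt+\delta(\operatorname{tr}D+t^\top Dt)\ge\delta\Delta/2.$$
By (A.3) we also have $\|H\|\le2L\sqrt\Delta$ and $|Bt|\le\sqrt{2L\Delta}$. Step 1 therefore provides a constant $K'$ such that, outside a further event of probability at most $\eta/2$,
$$|S_2|\le K'\tilde\kappa_p\sqrt\Delta\le\delta\Delta/4+K'^2\tilde\kappa_p^2/\delta.$$
Adding the bounds proves (2.5). □

PROOF OF LEMMA 2. We first check that, uniformly in symmetric $H$,
$$\mathrm E|\xi^\top H\xi-\operatorname{tr}H|=O(\kappa_p\|H\|). \tag{A.4}$$

In case (a), $\operatorname{Var}(\xi^\top H\xi)=2p(p+2)^{-1}\{\|H\|^2-(\operatorname{tr}H)^2/p\}\le2\|H\|^2$.

In case (b), the off-diagonal terms have variance at most $2\|H\|^2$. The diagonal terms have variance at most $\mathrm E\xi_1^4\,\|H\|^2$. If the fourth moment is infinite, write $\xi_j^2-1$ as a bounded centered variable plus a centered remainder of $L^1$ norm at most $\varepsilon$. The left side of (A.4) is then at most $(K_\varepsilon+\varepsilon\sqrt p)\|H\|$. Since $\varepsilon$ is arbitrary, (A.4) holds with $\kappa_p=o(\sqrt p)$.

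In case (c), Theorem 1.2 of Letwin (2026) gives $\operatorname{Var}(\xi^\top H\xi)\le8\|H\|^2$. For Corollaries 1 and 2 it is enough to use the earlier result of Klartag (2023) that the Poincaré constant of $\xi$ is $O(\log p)$, which gives $\kappa_p^2=O(\log p)$.

Taking $H=I$ in (A.4) gives $|\xi|^2/p=1+O_P(\kappa_p/\sqrt p)$. Condition (C1) follows from $|\operatorname{tr}H|\le\sqrt p\,\|H\|$ and the identity
$$Z^\top HZ-\operatorname{tr}H=\frac p{|\xi|^2}(\xi^\top H\xi-\operatorname{tr}H)+\Big(\frac p{|\xi|^2}-1\Big)\operatorname{tr}H.$$

By conditioning on $V_p$, it suffices to prove (C2) for $\xi$. Chebyshev's inequality handles the first term. For the second, projections converge to $N(0,1)$ in case (a), and have densities bounded by 1 in case (c) [Lovász and Vempala (2007), Section 5]. In case (b), take any sequence of unit vectors $u$ and pass to a subsequence along which $\max_j|u_j|$ converges. If the limit is zero, then $u^\top\xi\Rightarrow N(0,1)$ by Lindeberg's theorem. Otherwise, condition on all coordinates except one with the largest $|u_j|$, and use the uniform continuity of the distribution function of $\xi_1$.

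Finally, projections have bounded fourth moments in cases (a) and (c). In case (b), split each coordinate into a bounded centered part and a centered remainder of variance at most $\varepsilon$. Then $u^\top\xi$ is the sum of a variable with bounded fourth moment and a variable with second moment at most $\varepsilon$. This gives uniform integrability. □

## REFERENCES

ADAMCZAK, R., LITVAK, A. E., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23** 535–561.

BOBKOV, S. G., CHISTYAKOV, G. P. and GÖTZE, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.* **48** 1202–1219.

COUILLET, R., PASCAL, F. and SILVERSTEIN, J. W. (2014). Robust estimates of covariance matrices in the large dimensional regime. *IEEE Trans. Inform. Theory* **60** 7269–7278.

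DAVIES, P. L. (1987). Asymptotic behaviour of $S$-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

DENISOV, D., DIEKER, A. B. and SHNEER, V. (2008). Large deviations for random walks under subexponentiality: the big-jump domain. *Ann. Probab.* **36** 1946–1991.

DÜMBGEN, L. (1998). On Tyler's $M$-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50** 471–491.

GUÉDON, O. and MILMAN, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* **21** 1043–1068.

HARDIN, J. and ROCKE, D. M. (2005). The distribution of robust distances. *J. Comput. Graph. Statist.* **14** 928–946.

KENT, J. T. and TYLER, D. E. (1996). Constrained $M$-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

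KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.* Paper No. 4.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

LETWIN, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint, arXiv:2607.24164.

LOPUHAÄ, H. P. (1989). On the relation between $S$-estimators and $M$-estimators of multivariate location and covariance. *Ann. Statist.* **17** 1662–1683.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

MARONNA, R. A. and YOHAI, V. J. (2017). Robust and efficient estimation of multivariate scatter and location. *Comput. Statist. Data Anal.* **109** 64–75.

ROCKE, D. M. (1996). Robustness properties of $S$-estimators of multivariate location and shape in high dimension. *Ann. Statist.* **24** 1327–1345.

ROMANOV, E., KUR, G. and NADLER, B. (2023). Tyler's and Maronna's $M$-estimators: non-asymptotic concentration results. *J. Multivariate Anal.* **196**. arXiv:2206.10167.

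ROUSSEEUW, P. J. and YOHAI, V. (1984). Robust regression by means of $S$-estimators. *Robust and Nonlinear Time Series Analysis. Lecture Notes in Statist.* **26** 256–272. Springer, Berlin.

YASKOV, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* **21**.
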